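# Stability of Shared Canonical Component Removal from the Triangle Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

When a model trained on raw data is audited against an expert view, Shared Canonical Component Removal (SCCR) deletes the directions in which the two embeddings are strongly correlated. Tello Ayala, Fahed, Perlis and Doshi-Velez proved that this operator is stable under small covariance errors. Their eight-step proof uses an integral formula for perturbed matrix square roots, Weyl's inequalities and Wedin's theorem. We give a self-contained three-step proof of the full theorem. We write SCCR as a step function of one matrix that is rational in the regularized covariances, and we control the step function by two applications of the triangle inequality. No square root or singular value is perturbed, and equality of ranks follows from the resulting bound. The argument introduces no dimension factor and covers the boundary ranks.

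## 1 Introduction

In an audit of a clinical predictor, one may ask what a raw embedding contains beyond an embedding of expert features. SCCR (Tello Ayala et al., 2026) addresses this by removing the canonical directions whose regularized correlation is at least a threshold $\tau$. The operator is estimated on a calibration set and then frozen, so the audit depends on the answer to a second question: *How far can calibration error move the frozen operator?* The main theorem of that paper (Theorem 4.1, stated in detail as Theorem B.1) shows that a small error preserves the number of removed directions and moves the operator at most proportionally.

The original proof follows the algorithm. It bounds the errors in the whitening matrices, their inverses, the whitened cross-covariance, its singular values and its singular subspace. It then recombines these errors to undo the whitening. However, the operator does not depend on which whitening matrices are used, and their errors never need to be estimated.

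Formally, let $R_r,R_e$ be the regularized covariances of the two views, let $S_{re}$ be their cross-covariance, and consider the classical matrix of canonical correlation analysis (CCA; Hotelling, 1936),

$$
A=R_r^{-1}S_{re}R_e^{-1}S_{re}^\top. \tag{1}
$$

The SCCR operator $T$ is obtained from $A$ by replacing each eigenvalue below $\tau^2$ with one and every other eigenvalue with zero. We use this description in two ways.

1. **A short proof.** We bound $\|\widehat T-T\|$ directly by a multiple of $\|\widehat A-A\|$, where hats denote calibration quantities. This bound needs neither a small error nor equal ranks, and it yields both conclusions of the theorem. The entire proof is in Appendix A.1.
2. **Explicit constants.** As a supplement, the same lemma gives numerical constants. They recover the full error range of the original proof, and its Lipschitz constant up to an absolute factor.

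## 2 Related Work

**Perturbation through whitening.** The proof of Tello Ayala et al. (2026) is the only previous proof of their theorem that we know. It follows a common pattern in CCA: perturb the whitened cross-covariance, then apply a subspace theorem such as that of Wedin (1972). See Ma and Li (2016) and Miao et al. (2026) for other instances. We use whitening only to diagonalize $A$.

**Analytic perturbation of spectral projectors.** Spectral projectors can be treated as contour integrals of the resolvent (Kato, 1966). Perturbation expansions of this kind have long been applied to CCA (Tyler, 1981; Cupidon et al., 2007). Once $T$ is recognized as a spectral projector of $A$, this theory also gives local stability. It requires Cauchy's formula, a resolvent estimate, and an argument that the perturbed spectrum avoids the contour. Our proof needs none of these, since the calibration eigenvalues may lie anywhere, even at the threshold.

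**Sylvester equations and matrix pairs.** Our ingredients are classical. The block estimate in Lemma A.1 is the elementary Sylvester bound of Davis and Kahan (1970); see also Bhatia et al. (1983). Allen-Zhu and Li (2016, Lemma C.3) use it for subspaces defined by thresholds. Comparing two matrices in a mixed eigenbasis is also standard, and Gil' (2010) gives bounds for general functions of diagonalizable matrices. The closest calculation to Appendix A.2 is that of Grubišić et al. (2010). They bound angles between eigenspaces of equal dimension for definite matrix pairs, perturbing one matrix at a time and using gaps that involve perturbed eigenvalues. The block form of CCA in that appendix appears, for example, in Ge et al. (2016). The fact that nearby projectors have equal rank is in Kato (1966). Our contribution is to combine these ideas so that the oblique operator $T$ is bounded first, from the population gap alone, and its rank is determined afterwards.

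## 3 Method

We recall the construction and hypotheses of Tello Ayala et al. (2026). Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\kappa(W)=\|W\|\|W^{-1}\|$, and $j\in\{r,e\}$ indexes the raw and expert branches.

### 3.1 Setting

Let $S_{rr},S_{ee},S_{re}$ be the population covariance blocks of embeddings of dimensions $d_r$ and $d_e$. Set

$$
R_j=S_{jj}+\lambda_j(S_{jj})I .
$$

Here $\lambda_j(\cdot)\ge0$ is the ridge rule obtained from Oracle Approximating Shrinkage (OAS; Chen et al., 2010) at a fixed effective sample size. Its formula will not be needed.

### 3.2 The removal operator

For $R_j\succ0$, choose square matrices $L_j$ with $R_j=L_jL_j^\top$. Cholesky factors and symmetric square roots are both allowed. Take a thin singular value decomposition

$$
M=L_r^{-1}S_{re}L_e^{-\top}=\sum_{i=1}^m s_iu_iv_i^\top,
\qquad s_1\ge\dots\ge s_m,\qquad m=\min(d_r,d_e),
$$

and put $s_i=0$ for $i>m$. Given $\tau\in(0,1)$, define

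$$
q=\#\{i:s_i\ge\tau\},\qquad
P=\sum_{i\le q}u_iu_i^\top,\qquad
T=L_r^{-\top}(I-P)L_r^\top .
$$

Thus $T$ is an idempotent of rank $d_r-q$.

### 3.3 Calibration

A hat denotes the same construction, with the same ridge rule and threshold, applied to the calibration covariance blocks. The calibration error is

$$
\varepsilon=\|\widehat S_{rr}-S_{rr}\|+\|\widehat S_{ee}-S_{ee}\|+\|\widehat S_{re}-S_{re}\| .
$$

We make three assumptions.

- **(A1) Ridge regularity.** There are $\ell_j\ge0$ and $\delta_j>0$ such that $|\lambda_j(\widehat S_{jj})-\lambda_j(S_{jj})|\le\ell_j\|\widehat S_{jj}-S_{jj}\|$ whenever $\|\widehat S_{jj}-S_{jj}\|\le\delta_j$.
- **(A2) Population conditioning.** $\gamma_j=\lambda_{\min}(R_j)>0$.
- **(A3) Threshold gap.** No $s_i$ equals $\tau$.

These are the original hypotheses, except that (A3) also allows $q=0$ and $q=m$. By (A3), both of the following gaps are positive:

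$$
\Gamma=\min_i|s_i^2-\tau^2|,\qquad \Delta=\min_i|s_i-\tau| .
$$

## 4 Analysis

### 4.1 Cost of Whitening and Benefit of a Direct Comparison

The proof rests on the inequality

$$
\|\widehat T-T\|\le\frac{\sqrt{\kappa(R_r)\,\kappa(\widehat R_r)}}{\Gamma}\,\|\widehat A-A\|, \tag{2}
$$

which holds under (A3) whenever both operators are defined.

A toy example shows how (2) controls the rank. Take zero ridge, identity auto-covariances, $S_{re}=\operatorname{diag}(.7,.3)$ and $\tau=.4$. Then $T=\operatorname{diag}(0,1)$ and $\Gamma=.07$. If calibration changes only the cross-covariance, to $\operatorname{diag}(.7,.4)$, then a second direction is removed and $\widehat T=0$. Here $\|\widehat A-A\|=.07$, so both sides of (2) equal one. The inequality thus survives a change of rank. Any such change makes its left side at least one, so a small right side rules it out.

The table shows what becomes of each part of the original proof.

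| Original proof | This proof |
|---|---|
| Passage from Cholesky factors to symmetric roots | Not needed |
| Steps 1–2: ridge error and positive definiteness | Kept, in two lines |
| Steps 3–4: square roots by an integral formula, then their inverses | Not needed |
| Step 5: error in $M$ | Error in the product (1) |
| Step 6: rank, by Weyl's inequality | Follows from the final bound |
| Steps 7–8: Wedin's theorem, then unwhitening | Inequality (2), by the triangle inequality |

### 4.2 Theoretical Properties

**Theorem 4.1 (Stability of frozen SCCR; Tello Ayala et al., 2026).** *Assume (A1)–(A3). There are $\varepsilon_0,C>0$ such that, whenever $\varepsilon\le\varepsilon_0$, the matrices $\widehat R_j$ are positive definite, $\widehat q=q$, and*

$$
\|\widehat T-T\|\le C\varepsilon .
$$

*In particular, $\widehat T\to T$ as $\varepsilon\to0$. The constants depend only on $\gamma_j,\ell_j,\delta_j,\|R_r\|,\|S_{re}\|$ and $\Gamma$.*

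The original corollary on the inference map follows. Let $\mu_r$ and $\widehat\mu_r$ be the population and calibration means of the raw embedding, written as row vectors.

**Corollary 4.2 (Inference map).** *Put $g(z)=(z-\mu_r)T$ and $\widehat g(z)=(z-\widehat\mu_r)\widehat T$. Under the conditions of Theorem 4.1, every $z$ satisfies*

$$
\|\widehat g(z)-g(z)\|\le C\varepsilon\,\|z-\mu_r\|+\sqrt{2\kappa(R_r)+1}\;\|\widehat\mu_r-\mu_r\| .
$$

Appendix A.1 proves both statements. Appendix A.2 supplies numerical values of $\varepsilon_0$ and $C$ and is not used in either proof.

## 5 Discussion and Conclusion

SCCR is stable because it is a step function of a rational matrix expression, and the step lies away from the population spectrum. The proof uses only the spectral theorem and basic properties of the operator norm. It applies to every ridge rule satisfying (A1).

The gap assumption cannot be dropped. If some $s_i$ equals $\tau$, then multiplying $S_{re}$ by any factor slightly below one changes the rank and gives $\|\widehat T-T\|\ge1$. Like the original theorem, the result is deterministic and concerns fixed encoders. It does not address the stability of training.

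## Appendix A: Theory and proofs

### A.1 Stability of the frozen operator

**The inequality used in the proof.** For a real diagonal matrix $\Lambda$, let $\mathbf 1[\Lambda\ge t]$ be the diagonal 0–1 matrix marking its diagonal entries that are at least $t$.

**Lemma A.1.** *Let $\Lambda,\widehat\Lambda$ be real diagonal $n\times n$ matrices. Suppose every diagonal entry of $\Lambda$ is at distance at least $h>0$ from $t$. Put $D=\mathbf 1[\Lambda\ge t]$ and $\widehat D=\mathbf 1[\widehat\Lambda\ge t]$. Then every $n\times n$ matrix $X$ satisfies*

$$
h\,\|\widehat DX-XD\|\le\|\widehat\Lambda X-X\Lambda\| .
$$

*Proof.* Adding one constant to $t$ and to both diagonals changes nothing, so assume all these numbers are nonnegative. Label the rows 1 or 0 according to $\widehat D$, and the columns according to $D$. In the resulting blocks,

$$
\widehat DX-XD=\begin{pmatrix}0&X_{10}\\-X_{01}&0\end{pmatrix}.
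$$

This matrix has norm $\max(\|X_{10}\|,\|X_{01}\|)$, where an empty block has norm zero. By the triangle inequality, the same two blocks of $\widehat\Lambda X-X\Lambda$ satisfy

$$
\begin{aligned}
\|\widehat\Lambda_1X_{10}-X_{10}\Lambda_0\|&\ge t\|X_{10}\|-(t-h)\|X_{10}\|=h\|X_{10}\|,\\
\|\widehat\Lambda_0X_{01}-X_{01}\Lambda_1\|&\ge(t+h)\|X_{01}\|-t\|X_{01}\|=h\|X_{01}\|.
\end{aligned}
$$

The norm of a matrix is at least the norm of any of its blocks. ∎

**Proof of Theorem 4.1.**

**Step 1: diagonalize $A$ and $T$ together.** Write $MM^\top=U\Lambda U^\top$, with $U$ orthogonal and $\Lambda=\operatorname{diag}(s_1^2,\dots,s_{d_r}^2)$. Then $P=UDU^\top$ for $D=\mathbf 1[\Lambda\ge\tau^2]$. Since $R_j^{-1}=L_j^{-\top}L_j^{-1}$, we also have $A=L_r^{-\top}MM^\top L_r^\top$. Hence $W=L_r^{-\top}U$ satisfies

$$
A=W\Lambda W^{-1},\qquad I-T=WDW^{-1},\qquad \kappa(W)=\sqrt{\kappa(R_r)} .
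$$

The same identities hold with hats whenever both $\widehat R_j$ are positive definite.

**Step 2: compare the two operators.** With $X=\widehat W^{-1}W$, Step 1 gives

$$
T-\widehat T=\widehat W(\widehat DX-XD)W^{-1},
\qquad
\widehat\Lambda X-X\Lambda=\widehat W^{-1}(\widehat A-A)W .
$$

Lemma A.1, with $t=\tau^2$ and $h=\Gamma$, yields

$$
\|\widehat T-T\|\le\frac{\kappa(W)\,\kappa(\widehat W)}{\Gamma}\,\|\widehat A-A\| ,
$$

which is (2).

**Step 3: let the error be small.** Suppose $\varepsilon\le\min\{1,\delta_j,\gamma_j/(2+2\ell_j)\}$ for both $j$. By (A1),

$$
\|\widehat R_j-R_j\|\le(1+\ell_j)\varepsilon\le\gamma_j/2 .
$$

Thus $\widehat R_j\succeq(\gamma_j/2)I$ and $\kappa(\widehat R_r)\le2\kappa(R_r)+1$. Moreover,

$$
\|\widehat R_j^{-1}-R_j^{-1}\|=\|\widehat R_j^{-1}(R_j-\widehat R_j)R_j^{-1}\|\le2(1+\ell_j)\varepsilon/\gamma_j^2 .
$$

Each of the four factors in (1) therefore stays bounded and moves by $O(\varepsilon)$. Replacing them one at a time gives $\|\widehat A-A\|=O(\varepsilon)$, with a constant depending only on $\gamma_j,\ell_j$ and $\|S_{re}\|$. Now (2) gives $\|\widehat T-T\|\le C\varepsilon$.

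Finally, require also $C\varepsilon\le1/2$. If two idempotents have different ranks, the range of one contains a nonzero vector in the kernel of the other, so their difference has norm at least one. Hence $T$ and $\widehat T$ have equal rank, that is, $\widehat q=q$. ∎

**Proof of Corollary 4.2.** As in the original paper, write

$$
\widehat g(z)-g(z)=(z-\mu_r)(\widehat T-T)+(\mu_r-\widehat\mu_r)\widehat T .
$$

Theorem 4.1 bounds the first term. For the second, Steps 1 and 3 give $\|\widehat T\|\le\kappa(\widehat W)\le\sqrt{2\kappa(R_r)+1}$. ∎

### A.2 Explicit constants

The original proof also records a concrete error radius, expressed through the unsquared gap $\Delta$. To recover it, we apply Lemma A.1 to the block form of CCA. Define

$$
b=\max_j\frac{1+\ell_j}{\gamma_j},\qquad
c=\max\Big\{\frac1{\sqrt{\gamma_r\gamma_e}},\;s_1b\Big\}.
$$

**Proposition A.2.** *Theorem 4.1 holds with*

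$$
\varepsilon_0=\min\Big\{\delta_r,\;\delta_e,\;\frac1{2b},\;\frac{\Delta}{4c}\Big\},
\qquad
C=\frac{4c\sqrt{\kappa(R_r)}}{\Delta}.
$$

*If $1\le q<m$, then $\Delta$ may be replaced by $(s_q-s_{q+1})/2$ in $C$.*

*Proof.* Let $\varepsilon\le\varepsilon_0$. As in Step 3, $\widehat R_j\succ0$. Put

$$
L=\begin{pmatrix}L_r&0\\0&L_e\end{pmatrix},\qquad R=LL^\top,\qquad
N=\begin{pmatrix}0&S_{re}\\S_{re}^\top&0\end{pmatrix}.
$$

The symmetric matrix $L^{-1}NL^{-\top}$ has orthonormal eigenvectors $(u_i,\pm v_i)/\sqrt2$ with eigenvalues $\pm s_i$, and it vanishes on their orthogonal complement. Reusing the earlier letters, write it as $U\Lambda U^\top$ with $U$ orthogonal, and set

$$
W=L^{-\top}U,\qquad D=\mathbf 1[\Lambda\ge\tau],\qquad \Pi=WDW^{-1}.
$$

Then $W^\top RW=I$ and $W^\top NW=\Lambda$. The idempotent $\Pi$ has rank $q$ and upper-left block $(I-T)/2$. The same statements hold with hats.

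Let $E=W^\top(\widehat R-R)W$ and $F=W^\top(\widehat N-N)W$. Since $\|L_j^{-1}\|=\gamma_j^{-1/2}$,

$$
\|E\|\le b\max_j\|\widehat S_{jj}-S_{jj}\|\le\tfrac12,
\qquad
\|F\|\le\frac{\|\widehat S_{re}-S_{re}\|}{\sqrt{\gamma_r\gamma_e}} .
$$

As $\|\Lambda\|=s_1$, it follows that $\|F-E\Lambda\|\le c\varepsilon$.

The matrix $X=\widehat W^{-1}W$ satisfies $X^\top X=I+E$ and $X^\top\widehat\Lambda X=\Lambda+F$. Therefore

$$
\|X^{-1}\|^2\le2,\qquad \widehat\Lambda X-X\Lambda=X^{-\top}(F-E\Lambda).
$$

Lemma A.1, with $t=\tau$ and $h=\Delta$, gives

$$
\|W^{-1}(\widehat\Pi-\Pi)W\|=\|X^{-1}(\widehat DX-XD)\|\le\frac{2c\varepsilon}{\Delta}\le\frac12 . \tag{3}
$$

The idempotents $W^{-1}\widehat\Pi W$ and $W^{-1}\Pi W$ thus have equal rank, so $\widehat q=q$. The left side of (3) equals the norm of $L^\top(\widehat\Pi-\Pi)L^{-\top}$, whose upper-left block is $\tfrac12L_r^\top(T-\widehat T)L_r^{-\top}$. Since $\kappa(L_r)=\sqrt{\kappa(R_r)}$, the stated value of $C$ follows.

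For the last claim, apply this result at the threshold $(s_q+s_{q+1})/2$, whose gap is $(s_q-s_{q+1})/2\ge\Delta$. That threshold also selects the first $q$ directions in both problems, so it produces the same $T$ and $\widehat T$. ∎

**Remark A.3 (A simpler radius).** The Cauchy–Schwarz inequality for covariances gives $s_1\le1$, so $c\le b$. Also $\Delta\le\tau<1$. Hence $\varepsilon\le\min\{\delta_r,\delta_e,\Delta/(4b)\}$ suffices. This radius involves only the constants in (A1) and (A2) and the threshold gap.

**Remark A.4 (Comparison with the original constants).** The radius in Remark B.2 of Tello Ayala et al. (2026) is at most $\min\{\delta_r,\delta_e,1/(2b),\Delta/(2C_M)\}$, where

$$
C_M=\frac{2}{\sqrt{\gamma_r\gamma_e}}\left(1+\frac{(1+\ell_r)(\|S_{re}\|+1)}{\gamma_r}+\frac{(1+\ell_e)\|S_{re}\|}{\gamma_e}\right).
$$

Since $s_1\le\|S_{re}\|/\sqrt{\gamma_r\gamma_e}$, we have $C_M\ge2c$. Proposition A.2 therefore covers that whole range. For $1\le q<m$, it gives

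$$
C\le\frac{4C_M\sqrt{\kappa(R_r)}}{s_q-s_{q+1}} .
$$

The original constant is at least $C_WC_M\sqrt{2\kappa(R_r)}/(s_q-s_{q+1})$, where $C_W$ is its unspecified universal constant from Wedin's theorem. Ours is thus at most an absolute multiple of it.
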